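# Nearest-neighbor Entropy Estimators for Hidden Markov Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The question of when the nearest-neighbor entropy estimator has mean squared error $O(n^{-c})$ is studied. For a hidden Markov measure with nonsingular transition blocks, it is proved that the estimator with the standard metric has this accuracy if and only if the measure is not Markov. In the non-Markov case it has this accuracy with every weak metric of Timofeev and Kaltchenko. It is also proved that each of these weak metrics fails to give this accuracy for almost every Markov measure. The positive result follows from a general criterion: it suffices that the memory of the source fade exponentially and never vanish abruptly.

## 1. Introduction

This paper deals with the accuracy of nearest-neighbor estimation of the entropy rate $h$ of a stationary source over a finite alphabet. The method goes back to Grassberger [10]. We consider the estimator $\eta_n$ of $1/h$ due to Timofeev [20], which compares the distances from each sample point to its $k$-th and $(k+1)$-th neighbors. We say that it has *power accuracy* if
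$$\mathsf E(\eta_n-1/h)^2=O(n^{-c})\quad\text{for some }c>0 .$$
Its variance is $O(1/n)$ up to logarithmic factors [24], so the difficulty lies in the bias.

For Markov measures and the standard metric, the bias was computed in [21]. Depending on the arithmetic of the transition probabilities, it either tends to zero or oscillates periodically in $\log n$. Timofeev and Kaltchenko [24] proposed to obtain power accuracy by changing the metric. They introduced weak metrics indexed by a function $\lambda$, found a $\lambda$ that removes the bias for the symmetric Bernoulli measure, and left the general case open. The choice of the metric was studied further in [22], and an unbiased variant for one more Bernoulli measure was found in [23].

The analysis of digital trees explains the difficulty. Errors of this kind are governed by the poles of the series $\sum_w\mu(w)^{1+s}$ near the imaginary axis. For Bernoulli and Markov measures, poles come arbitrarily close to the axis [9, 16]. A strip free of poles is known for sources generated by suitably nonlinear expanding maps of an interval [4, 16], by the method of Dolgopyat [7]. We know of no such result for hidden Markov measures, whose entropy has in general no known closed form [3].

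Our objective is to decide the question for hidden Markov measures and to find out what the choice of the metric can achieve. There are two main results.

1. **A nonsingular hidden Markov measure gives power accuracy with the standard metric if and only if it is not Markov. In that case it gives power accuracy with every weak metric** (Theorem 6.3). The alphabet and the number of hidden states are arbitrary.
2. **Every weak metric fails to give power accuracy for almost every Markov measure** (Theorem 7.4).

The first result rests on an estimate of Dolgopyat type. Its proof uses the majorant scheme of [7] and the idea of Stoyanov [18] of measuring distances by the sizes of cylinders. Related spectral gaps are known for Schottky groups [15], for projective Anosov groups [6], and for Zariski dense random walks on split semisimple groups [14]. Here the size of a cylinder is the amount by which the earlier past can still change the law of the future. With this choice the non-integrability condition needed in [7, 18] holds automatically. No separation, irreducibility or Zariski density of the matrix semigroup is required.

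Power rates for plug-in estimators of Gibbs measures are known [5]. Our results concern the nearest-neighbor estimator, and we do not optimize the exponent $c$.

The paper is arranged as follows:

- Section 2 defines the sources, the weak metrics and the estimator.
- Section 3 introduces steady memory and establishes it for nonsingular hidden Markov measures that are not Markov.
- Section 4 bounds the transfer operators of a source with steady memory.
- Section 5 relates the accuracy of the estimator to the poles of a Mellin transform.
- Sections 6 and 7 prove the two main results.

## 2. Notation and Definitions

Let $A$ be an alphabet of $q\ge2$ letters, and let $\mu$ be a shift-invariant probability measure on $\Omega=A^{\mathbb N}$. For a word $w$, write $|w|$ for its length and $\mu(w)$ for the measure of its cylinder. Logarithms are natural. The letters $C,c$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constant factors. A complex variable $s$ is always written $s=\sigma+it$.

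**Sources.** A *past* is a finite word, possibly the empty word $\emptyset$, or a left-infinite sequence. Let $Y$ be the set of pasts and $[w]$ the set of pasts ending in $w$. Let $\nu$ be the law of the infinite past in the two-sided extension of $\mu$, so that $\nu([w])=\mu(w)$.

We call $\mu$ *regular* if the conditional law of the next symbol given the infinite past has a version with
$$\mu_y(a)\ge p_0>0,\qquad |\mu_{yw}(a)-\mu_{y'w}(a)|\le C\theta^{|w|},\qquad \theta<1 .$$
These are the Gibbs measures of Hölder potentials on the full shift. The rule $\mu_y(av)=\mu_y(a)\mu_{ya}(v)$ defines the law $\mu_y$ of the whole future. For a finite past put $\mu_w(v)=\mu(wv)/\mu(w)$. This is an average of the $\mu_{yw}(v)$ over infinite $y$, and $\mu_\emptyset=\mu$. The entropy is
$$h=-\int\sum_a\mu_y(a)\log\mu_y(a)\,d\nu(y)>0 .$$

Consider a stationary Markov chain on $A\times\{1,\dots,d\}$. Divide its transition matrix into $d\times d$ blocks $M_{ab}$, $a,b\in A$. Put $M_w=M_{w_1w_2}M_{w_2w_3}\cdots M_{w_{j-1}w_j}$ for $|w|=j$, with $M_w=I$ if $j=1$. Suppose that for some $j\ge2$ all these products have strictly positive entries. We call the law of the $A$-component a *hidden Markov measure*. It is *nonsingular* if all the blocks $M_{ab}$ are invertible.

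The case $d=1$ gives the *Markov measures*, which include the Bernoulli measures. The usual hidden Markov model, with a primitive transition matrix $Q$ and positive emission probabilities $e_i(b)$, has $M_{ab}=Q\,\mathrm{diag}(e_1(b),\dots,e_d(b))$. It is nonsingular whenever $\det Q\ne0$.

**Weak metrics** [24]. Let $\lambda:[0,\infty)\to[0,1]$ be nondecreasing, with $\lambda(0)=0$. Put $\alpha^{(0)}=0$ and
$$\alpha^{(m)}(ax,bx')=\begin{cases}1+\alpha^{(m-1)}(x,x'),&a=b,\\ \lambda\big(\alpha^{(m-1)}(x,x')\big),&a\ne b.\end{cases}$$
These functions increase to a limit $\alpha=\alpha^{(\infty)}$, and the weak metric is $e^{-\alpha}$. For $\lambda=0$, the function $\alpha$ is the length of the common prefix, and we obtain the *standard metric*.

The *pattern* of a pair $(x,x')$ is the binary sequence $\mathbf z$ with $z_i=1$ exactly when $x_i=x_i'$. By induction on $m$,
$$\alpha=\psi(\mathbf z),\qquad \alpha^{(m)}=\psi(z_1\dots z_m00\dots),$$
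where $\psi$ is nondecreasing in the lexicographic order and
$$\psi(00\dots)=0,\qquad \psi(1\mathbf z)=1+\psi(\mathbf z),\qquad \psi(0\mathbf z)\le1. \tag{1}$$

**The estimator.** Let $\xi_0,\dots,\xi_n$ be independent points with law $\mu$. Let $\max^{(k)}$ denote the $k$-th largest value, and put
$$r_n^{(k,m)}=\frac1{n+1}\sum_{j=0}^n\max_{i\ne j}{}^{(k)}\alpha^{(m)}(\xi_i,\xi_j),\qquad \eta_n^{(k,m)}=k\big(r_n^{(k,m)}-r_n^{(k+1,m)}\big).$$
Throughout, $k\ge1$ is fixed, $n$ is large, and a finite truncation length satisfies
$$(2/p_0)\log n\le m\le\log^2n. \tag{2}$$
The choice $m=\lfloor\log^2n\rfloor$ requires no knowledge of the source.

**Problem Statement.** Determine for which $\mu$ and $\lambda$ the estimator $\eta_n^{(k,m)}$ has power accuracy.

## 3. Metrics on the Space of Pasts

For a regular measure, define the *memory left after a word* $w$ by
$$\delta(w)=\sup_{y,y'\in[w]}\ \sup_v\left|\log\frac{\mu_y(v)}{\mu_{y'}(v)}\right|,\qquad\delta_0=\delta(\emptyset).$$
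The supremum is unchanged if only infinite pasts are used. Clearly $\delta(uw)\le\delta(w)$. Regularity gives $\delta(w)\le C\theta^{|w|}$ and $\mu(uv)\asymp\mu(u)\mu(v)$.

**Definition 3.1.** A regular measure has *steady memory* if $\delta_0>0$ and there are $C_0\ge1$ and $c_0,\theta\in(0,1)$ such that
$$\delta(uwv)\le C_0\theta^{|u|+|v|}\delta(w),\qquad\delta(aw)\ge c_0\delta(w) \tag{3}$$
for all words $u,w,v$ and all letters $a$.

For such a measure and $y\ne y'$, put $D(y,y')=\delta(y\wedge y')$, where $y\wedge y'$ is the longest common suffix. Then $(Y,D)$ is a compact ultrametric space, and
$$\mu_y\le e^{D(y,y')}\mu_{y'},\qquad D(yv,y'v)\le C_0\theta^{|v|}D(y,y'). \tag{4}$$

The next lemma is the non-integrability property mentioned in the Introduction.

**Lemma 3.2.** *Let $\mu$ have steady memory, and let $C_0\theta^N\le1/4$. For every word $w$ there are infinite pasts $y,y'\in[w]$ and words $v_1,v_2$ of length $N$ such that the function $\Theta(z)=\log\big(\mu_z(v_1)/\mu_z(v_2)\big)$ satisfies*
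$$\delta(w)/4\le\Theta(y)-\Theta(y')\le2\delta(w).$$

*Proof.* Write $R(v)=\log(\mu_y(v)/\mu_{y'}(v))$, and choose $y,y',v$ with $R(v)\ge\delta(w)/2$.

If $|v|\le N$, some extension $v_1$ of $v$ to length $N$ has $R(v_1)\ge R(v)$. If $|v|>N$, let $v_1$ be its prefix of length $N$. Then $|R(v)-R(v_1)|\le\delta(wv_1)\le\delta(w)/4$. In both cases $\delta(w)/4\le R(v_1)\le\delta(w)$.

Both $\mu_y$ and $\mu_{y'}$ have total mass one. Hence some $v_2$ of length $N$ has $-\delta(w)\le R(v_2)\le0$. Finally, $\Theta(y)-\Theta(y')=R(v_1)-R(v_2)$. ∎

The following proof uses two familiar tools: the minimal linear representation of the process [11], and the description of forgetting by exterior squares [1].

**Proposition 3.3.** *Every hidden Markov measure is regular. A nonsingular one is either Markov or has steady memory.*

*Proof.* Let $y$ be an infinite past ending in $a$. By Birkhoff's contraction theorem for positive matrices [17, Ch. 3], the normalized rows of $M_w$ converge to a common probability vector $\boldsymbol\pi(y)$ as $w$ runs through the suffixes of $y$. The convergence is exponential, uniformly in $y$. The coordinates of $\boldsymbol\pi(y)$ are bounded below, and
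$$\mu_y(v)=\boldsymbol\pi(y)M_{av}\mathbf 1,\qquad\boldsymbol\pi(yv)=\boldsymbol\pi(y)M_{av}/\mu_y(v). \tag{5}$$
This proves regularity.

Now let the blocks be invertible. Define
$$V_a=\mathrm{span}\{\boldsymbol\pi(y):y\in[a]\text{ infinite}\},\qquad V_a^0=\{\mathbf e\in V_a:\mathbf eM_{av}\mathbf 1=0\text{ for all }v\}.$$
The matrix $M_{ab}$ maps $V_a$ into $V_b$ and $V_a^0$ into $V_b^0$ injectively. Exchanging $a$ and $b$ and comparing dimensions shows that both maps are bijective. Thus $M_{ab}$ induces an isomorphism $\bar M_{ab}$ between the quotients $\bar V_a=V_a/V_a^0$ and $\bar V_b$.

Give $\bar V_a$ the norm $\sup_v|\mathbf eM_{av}\mathbf 1|$. The functional $\mathbf e\mapsto\mathbf e\mathbf 1$ is well defined on $\bar V_a$, and it equals $1$ on each class $\bar{\boldsymbol\pi}(y)$. If $\dim\bar V_a=1$, then $\bar{\boldsymbol\pi}(y)$, and hence $\mu_y$, depends only on $a$. In this case $\mu$ is Markov.

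Suppose that $\dim\bar V_a\ge2$. We claim that for infinite $y,y'\in[a]$,
$$\sup_v\left|\log\frac{\mu_y(v)}{\mu_{y'}(v)}\right|\asymp\|\bar{\boldsymbol\pi}(y)-\bar{\boldsymbol\pi}(y')\|\asymp\|\bar{\boldsymbol\pi}(y)\wedge\bar{\boldsymbol\pi}(y')\|, \tag{6}$$
where $\wedge$ now denotes the exterior product.

The first quantity is at least the second, because $|\log x-\log x'|\ge|x-x'|$ on $(0,1]$. For the converse, represent the difference of the classes by a vector $\mathbf e$ whose coordinates are at most $C$ times its norm. The coordinates of $\boldsymbol\pi$ are bounded below, so
$$|\mu_y(v)-\mu_{y'}(v)|=|\mathbf eM_{av}\mathbf 1|\le C\|\bar{\boldsymbol\pi}(y)-\bar{\boldsymbol\pi}(y')\|\min(\mu_y(v),\mu_{y'}(v)).$$
For the second comparison, note that $\bar{\boldsymbol\pi}\wedge\bar{\boldsymbol\pi}'=\bar{\boldsymbol\pi}\wedge(\bar{\boldsymbol\pi}'-\bar{\boldsymbol\pi})$, and that contracting this bivector with the functional $\mathbf 1$ gives $\bar{\boldsymbol\pi}'-\bar{\boldsymbol\pi}$. This proves (6).

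The bivectors in (6) are bounded and span $\wedge^2\bar V_a$. Also $\mu_y(v)\asymp\mu(av)$. Therefore (5) and (6) give, for all nonempty $w$,
$$\delta(w)\asymp\frac{\|\wedge^2\bar M_w\|}{\mu(w)^2}>0 .$$
The maps $\wedge^2\bar M_{ab}$ are invertible, which gives the second inequality of (3). If $w$ begins with $a$ and ends with $b$, then $M_{uwv}=M_{ua}M_wM_{bv}$. Hence
$$\delta(uwv)\le C\delta(ua)\delta(w)\delta(bv)\le C\theta^{|u|+|v|}\delta(w).$$
For $w=\emptyset$, both inequalities follow from regularity and from $\delta_0\ge\delta(a)>0$. ∎

## 4. Transfer Operators

In this section $\mu$ has steady memory. Let $\mathcal B$ be the space of $D$-Lipschitz functions on $Y$, with norm $\|f\|=\|f\|_\infty+\mathrm{Lip}\,f$. Define
$$L_sf(y)=\sum_{a\in A}\mu_y(a)^{1+s}f(ya),\qquad\text{so that}\qquad L_s^jf(y)=\sum_{|v|=j}\mu_y(v)^{1+s}f(yv).$$
This is an entire family of operators on $\mathcal B$. We have $L_01=1$ and $\nu(L_0f)=\nu(f)$.

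Let $|\sigma|\le1$. The first inequality of (4) gives
$$|L_s^jf(y)-L_s^jf(y')|\le e^{2\delta_0}\sum_{|v|=j}\mu_y(v)^{1+\sigma}\Big(|1+s|D(y,y')|f(yv)|+|f(yv)-f(y'v)|\Big). \tag{7}$$
Since $\mu_y(v)^\sigma\le p_0^{-j|\sigma|}$, we obtain
$$|L_s^jf|\le p_0^{-j|\sigma|}L_0^j|f|,\qquad\|L_s^jf\|\le Cp_0^{-j|\sigma|}\big((1+|t|)\|f\|_\infty+\theta^j\,\mathrm{Lip}\,f\big). \tag{8}$$

**Lemma 4.1.** *(i) There is $\gamma<1$ such that $\|L_0^jf-\nu(f)\|\le C\gamma^j\|f\|$.*

*(ii) For real $t\ne0$, the spectral radius of $L_{it}$ is less than one.*

*Proof.* The unit ball of $\mathcal B$ is compact in the uniform norm. By (8) and the theorem of Ionescu Tulcea and Marinescu [12], $L_{it}$ is the direct sum of two operators. One is diagonalizable of finite rank, with eigenvalues of modulus one. The other has spectral radius less than one.

Let $L_{it}f=\zeta f$ with $|\zeta|=1$, and let $\max|f|=|f(y^*)|=1$. Then $|f(y^*v)|=1$ for every word $v$. By continuity, $|f|=1$ on all infinite pasts. Equality in the triangle inequality gives, for infinite $y$,
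$$\mu_y(v)^{it}f(yv)=\zeta^{|v|}f(y). \tag{9}$$

Let $t=0$. Taking $y=\dots aaa$ and $v=a$ gives $\zeta=1$. Then $f(y)-f(y')=f(yv)-f(y'v)\to0$ as $|v|\to\infty$, so $f$ is constant on infinite pasts. We have just seen that a nonzero eigenfunction cannot vanish there. Subtracting the constant therefore shows that $f$ is constant on $Y$. Since $\nu$ is invariant, (i) follows.

Let $t\ne0$. Fix $w$ with $|t|\delta(w)\le1$, and apply Lemma 3.2 with large $N$. By (9), $e^{it\Theta(z)}=f(zv_2)/f(zv_1)$ for $z=y,y'$. Hence
$$e^{it(\Theta(y)-\Theta(y'))}=1+O(\theta^N).$$
This is impossible, because $|t|(\Theta(y)-\Theta(y'))$ lies in $[\,|t|\delta(w)/4,\,2\,]$. ∎

For large frequencies, put $t_0=1+1/\delta_0$ and $K=8e^{2\delta_0}$. Given $t$, call a pair $(f,H)$ of functions on $Y$ *admissible* if $H>0$, $|f|\le H$, and, for all $y,y'$,
$$\left|\log\frac{H(y)}{H(y')}\right|\le K|t|D(y,y'),\qquad|f(y)-f(y')|\le K|t|D(y,y')H(y).$$

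**Lemma 4.2.** *There are $N\ge1$, $\sigma_0>0$ and $\beta<1$ with the following property. If $|t|\ge t_0$, $|\sigma|\le\sigma_0$ and $(f,H)$ is admissible, then there is an admissible pair $(L_s^Nf,H')$ with $\nu(H'^2)\le\beta\,\nu(H^2)$.*

*Proof.* Choose $N$ so that $\omega:=KC_0\theta^N\le c_0/400$.

*Step 1: cells.* For each infinite past, take its shortest suffix $w$ with $|t|\delta(w)\le1$. This suffix is nonempty, and (3) gives
$$c_0<|t|\delta(w)\le1 .$$
We call the resulting sets $[w]$ *cells*. They are finitely many, are disjoint, and cover all infinite pasts. A *subcell* of $[w]$ is a set $[uw]$ with $|u|=N$.

*Step 2: cancellation in a cell.* Fix a cell $[w]$, and take $y,y',v_1,v_2$ from Lemma 3.2. For $z,z'\in[w]$ and $i=1,2$, admissibility and (4) give
$$H(z'v_i)\le e^\omega H(zv_i),\qquad|f(zv_i)-f(z'v_i)|\le\omega H(zv_i). \tag{10}$$
Put
$$X_i(z)=\mu_z(v_i)^{1+s}f(zv_i),\qquad B_i(z)=\mu_z(v_i)^{1+\sigma}H(zv_i).$$
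We claim that there are a subcell $U$ and an index $i$ such that
$$|X_1+X_2|\le B_1+B_2-\varepsilon B_i\quad\text{on }U, \tag{11}$$
where $\varepsilon>0$ depends only on $\mu$.

Suppose first that $|f(zv_i)|\le H(zv_i)/2$ for some $z\in[w]$ and some $i$. Then (10) gives $|X_i|\le\frac34B_i$ on the whole cell, and (11) holds.

Otherwise $|X_i|>B_i/2$ on the cell for both $i$. By (10), the arguments of $f(zv_i)$ and $f(z'v_i)$ then differ by at most $4\omega$. Consider
$$\varphi(z)=\arg\frac{X_1(z)}{X_2(z)}=t\Theta(z)+\arg f(zv_1)-\arg f(zv_2)\in\mathbb R/2\pi\mathbb Z .$$
We have $|t|(\Theta(y)-\Theta(y'))\in[c_0/4,2]$. So $\varphi(y)$ and $\varphi(y')$ are at distance at least $c_0/4-8\omega$, and one of them is at distance at least $c_0/8-4\omega$ from zero.

Let $U=[uw]$ be the subcell containing the corresponding past. On $U$, the function $t\Theta$ varies by at most $2|t|\delta(uw)\le\omega$, so $\varphi$ varies by at most $9\omega$. Thus $\varphi$ stays at distance at least $c_0/8-13\omega\ge c_0/16$ from zero. It follows that
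$$|X_1+X_2|\le|X_1|+|X_2|-c\min(|X_1|,|X_2|)\le B_1+B_2-\tfrac c2\min(B_1,B_2)\quad\text{on }U,$$
with $c$ depending only on $c_0$. Each $B_i$ varies on the cell by a factor of at most $e^3$. Hence $\min(B_1,B_2)\ge e^{-6}B_i$ on the cell for one fixed $i$. This proves (11).

*Step 3: the new majorant.* Decrease $\varepsilon$ so that $2\varepsilon\le c_0^{N+1}$. For $|v|=N$, put $\chi_v(z)=1-\varepsilon$ if $z$ lies in a subcell chosen in Step 2 and $v$ is the word $v_i$ chosen with it. Put $\chi_v(z)=1$ otherwise. Define
$$H'(z)=\sum_{|v|=N}\chi_v(z)\mu_z(v)^{1+\sigma}H(zv).$$
By (11), $|L_s^Nf|\le H'$. Also $H'\ge\frac12L_\sigma^NH$.

If $\chi_v(z)\ne\chi_v(z')$, then some chosen subcell $[uw]$ contains exactly one of $z,z'$. In that case
$$|t|D(z,z')\ge|t|\delta(uw)\ge c_0^{N+1}\ge|\log(1-\varepsilon)|.$$
So the logarithm of each term of $H'$ has Lipschitz constant at most $|t|+2+\omega|t|\le K|t|$. The same bound then holds for $\log H'$. Finally, (7) gives
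$$|L_s^Nf(z)-L_s^Nf(z')|\le e^{2\delta_0}(3+\omega)|t|D(z,z')L_\sigma^NH(z)\le K|t|D(z,z')H'(z).$$
Hence the new pair is admissible.

*Step 4: contraction.* Put $S=L_0^N(H^2)$. By the Cauchy–Schwarz inequality,
$$H'(z)^2\le p_0^{-2N|\sigma|}\Big(\sum_{|v|=N}\mu_z(v)\chi_v(z)^2\Big)S(z).$$
The sum in parentheses is at most $1$ everywhere, and at most $1-\varepsilon p_0^N$ on the chosen subcells. The function $S$ varies on a cell by a factor of at most $e^{\delta(w)+2\omega}\le e^2$. Moreover,
$$\nu([uw])=\mu(u)\mu_u(w)\ge p_0^Ne^{-\delta_0}\nu([w]).$$
Since $\nu(S)=\nu(H^2)$, summing over the cells gives
$$\nu(H'^2)\le p_0^{-2N|\sigma|}\big(1-\varepsilon p_0^{2N}e^{-\delta_0-2}\big)\nu(H^2).$$
It remains to take $\sigma_0$ small. ∎

**Proposition 4.3.** *For every $\varepsilon>0$ there are $\sigma_1,c,C>0$ such that*
$$\|L_s^jf\|_\infty\le C(1+|t|)e^{-cj}\|f\|\qquad\text{for }|\sigma|\le\sigma_1,\ |t|\ge\varepsilon,\ j\ge0 .$$

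*Proof.* For $\varepsilon\le|t|\le t_0$, this follows from Lemma 4.1(ii), the continuity of $L_s$, and compactness.

Let $|t|\ge t_0$ and $\|f\|=1$. The pair $(f,1)$ is admissible, so Lemma 4.2 gives $\nu(|L_s^{jN}f|)\le\beta^{j/2}$. By (8) and Lemma 4.1(i),
$$|L_s^{2jN}f|\le p_0^{-jN|\sigma|}L_0^{jN}|L_s^{jN}f|\le p_0^{-jN|\sigma|}\Big(\beta^{j/2}+C|t|\gamma^{jN}p_0^{-jN|\sigma|}\Big).$$
For small $\sigma_1$, this is the required bound for powers divisible by $2N$. The first inequality of (8) extends it to all powers. ∎

## 5. Nearest-neighbor Statistics

In this section $\mu$ is regular and $\lambda$ is arbitrary. The first lemma is a version of the truncation and variance bounds of [24]. We include a proof that covers every alphabet and every $\lambda$.

**Lemma 5.1.** *Under (2),*
$$\mathsf E\eta_n^{(k,m)}-\mathsf E\eta_n^{(k,\infty)}=O(m/n),\qquad\mathsf{Var}\,\eta_n^{(k,m)}=O(m^4/n).$$

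*Proof.* It suffices to prove both bounds for $r_n^{(k,m)}$.

Fix $x$, and let $x'$ have law $\mu$. The pattern of $(x,x')$ begins with a given word of length $j$ with probability at most $(1-p_0)^j$. Hence $\mathsf P(\alpha>\tau)\le(1-p_0)^{\lfloor\tau\rfloor}$.

Since $\psi$ is monotone, at most one binary word of length $m$ has continuations both inside and outside $\{\psi>\tau\}$. Hence $\mathsf P(\alpha^{(m)}\le\tau<\alpha)\le(1-p_0)^m$. Integration over $\tau$ gives
$$\mathsf E(\alpha-\alpha^{(m)})\le(m+1/p_0)(1-p_0)^m=O(m/n^2).$$
An order statistic changes by at most the sum of the changes of its $n$ arguments. This proves the first bound.

For the variance, delete one point $\xi_i$. Divide the other points into at most $qm$ classes, according to the position $l\le m$ of their first disagreement with $\xi_i$ and their letter there. One of the classes consists of the points that agree with $\xi_i$ in the first $m$ positions, and for it we put $l=m$.

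Within a class, $\alpha^{(m)}\ge l$. Between that class and $\xi_i$, $\alpha^{(m)}\le l$. So the deletion does not affect the terms belonging to a class of more than $k$ points. Replacing $\xi_i$ therefore changes at most $2kqm+1$ terms of $(n+1)r_n^{(k,m)}$, each by at most $m$. The Efron–Stein inequality [8] gives the second bound. ∎

Put $F(x,\tau)=\mu\{x':\alpha(x,x')>\tau\}$, so that $0<F\le(1-p_0)^{\lfloor\tau\rfloor}$. The gap between the $k$-th and $(k+1)$-th largest of $n$ numbers is the length of the set of levels exceeded by exactly $k$ of them. Hence, for $n>k$, the mean $\mathsf E\eta_n^{(k,\infty)}$ equals
$$e_n=\int_0^\infty\!\!\int_\Omega b_n(F(x,\tau))\,d\mu(x)\,d\tau,\qquad b_n(u)=k\binom nku^k(1-u)^{n-k}.$$
We use the same formula for $n=k$. By Lemma 5.1, power accuracy is equivalent to $e_n=1/h+O(n^{-c})$ for some $c>0$. Define
$$Z(s)=\int_0^\infty\!\!\int_\Omega F(x,\tau)^s\,d\mu(x)\,d\tau,\qquad\sigma>0 .$$

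**Lemma 5.2.** *Let $0<c<1$.*

*(i) Suppose that $Z(s)-1/(hs)$ extends holomorphically to a neighborhood of the strip $|\sigma|\le c$ and grows at most polynomially in the strip. Then $e_n=1/h+O(n^{-c})$.*

*(ii) If $e_n=1/h+O(n^{-c})$, then $Z(s)-1/(hs)$ extends holomorphically to $\sigma>-c$.*

*Proof.* (i) The beta integral gives
$$\kappa_n(s):=\int_0^1b_n(u)u^{-s-1}\,du=\prod_{j=k}^n\frac j{j-s}.$$
By Mellin inversion and Fubini's theorem,
$$e_n=\frac1{2\pi i}\int_{\sigma=c}Z(s)\kappa_n(s)\,ds .$$
For large $n$ we may move the line to $\sigma=-c$. The residue at zero is $1/h$. Fix an integer $J$. Keep the first $J$ factors of $\kappa_n$ and bound each of the others by $j/(j+c)$. This gives
$$|\kappa_n(-c+it)|\le C_J(1+|t|)^{-J}n^{-c}.$$
For $J$ large enough, the shifted integral is $O(n^{-c})$.

(ii) The binomial series for $(1-(1-u))^{s-k}$ gives, for $0<u\le1$,
$$u^s=\sum_{n\ge k}a_n(s)b_n(u),\qquad a_n(s)=\frac1n\prod_{j=k}^{n-1}\Big(1-\frac sj\Big).$$
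Here $a_n(s)=O(n^{-1-\sigma})$, locally uniformly in $s$. For $\sigma>0$, substituting $u=F$ and integrating gives $Z(s)=\sum a_n(s)e_n$. Integrating against $du/u$ instead gives $1/s=\sum a_n(s)$. Therefore
$$Z(s)-\frac1{hs}=\sum_{n\ge k}a_n(s)\Big(e_n-\frac1h\Big),$$
and this series converges locally uniformly for $\sigma>-c$. ∎

**Lemma 5.3.** *For $\sigma>0$,*
$$Z(s)=\sum_{j\ge0}L_s^j\Phi_s(\emptyset),\qquad\Phi_s(y)=\int_0^1\!\!\int_\Omega\mu_y\{x':\alpha(x,x')>\tau\}^s\,d\mu_y(x)\,d\tau . \tag{12}$$
*If $\mu$ has steady memory, then $s\mapsto\Phi_s$ is entire with values in $\mathcal B$. Moreover, $\Phi_0=1$ and $\|\Phi_s\|\le C(1+|t|)$ for $|\sigma|\le1$.*

*Proof.* For $|w|=j$ and $0\le\tau<1$, the relations (1) give
$$F(wx,j+\tau)=\mu(w)\,\mu_w\{x':\alpha(x,x')>\tau\}.$$
This proves (12). The set in braces contains every $x'$ with $x_1'=x_1$, so its $\mu_y$-measure lies in $[p_0,1]$. By (4), replacing $y$ by $y'$ changes both this number and the integrating measure by a factor of at most $e^{D(y,y')}$.

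Hence $\|\Phi_s\|\le C(1+|t|)$ in every vertical strip. Each function $s\mapsto\Phi_s(y)$ is entire, so Cauchy's estimates show that $\Phi_s$ is entire in $\mathcal B$. ∎

## 6. Entropy Estimator for Hidden Markov Measures

**Theorem 6.1.** *Let $\mu$ have steady memory. There is $c=c(\mu)>0$ such that, for every $\lambda$ and every $k$,*
$$\mathsf E\eta_n^{(k,m)}=\frac1h+O(n^{-c}),\qquad\mathsf E\Big(\eta_n^{(k,m)}-\frac1h\Big)^2=O(n^{-2c}).$$

*Proof.* Apply analytic perturbation theory [13] to Lemma 4.1(i). There are $\varepsilon>0$ and $\gamma_1<1$ such that
$$L_s^j=\Lambda(s)^j\Pi_s+O(\gamma_1^j)\qquad\text{for }|s|\le2\varepsilon .$$
The eigenvalue $\Lambda(s)$ and the projection $\Pi_s$ are holomorphic, and
$$\Pi_0f=\nu(f),\qquad\Lambda(0)=1,\qquad\Lambda'(0)=\int\sum_a\mu_y(a)\log\mu_y(a)\,d\nu(y)=-h .$$
Decrease $\varepsilon$ so that $\Lambda(s)\ne1$ for $0<|s|\le2\varepsilon$. By (12), in this disk $Z(s)$ differs from $\Pi_s\Phi_s(\emptyset)/(1-\Lambda(s))$ by a holomorphic function. Since $\Pi_0\Phi_0=1$, the function $Z(s)-1/(hs)$ is holomorphic there.

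For $|t|\ge\varepsilon$ and $|\sigma|\le\sigma_1$, Proposition 4.3 and Lemma 5.3 show that the series (12) converges locally uniformly, with sum $O((1+|t|)^2)$. So Lemma 5.2(i) applies with any $c<\min(\varepsilon,\sigma_1,1/2)$. Lemma 5.1 completes the proof. ∎

In the opposite direction, a single word that erases the memory rules out power accuracy for the standard metric. The proof is the almost-periodicity argument known for Bernoulli and Markov sources [9, 16].

**Proposition 6.2.** *Let $\mu$ be regular, and let $\delta(w)=0$ for some nonempty word $w$. Then the estimator with $\lambda=0$ does not have power accuracy, for any $k$.*

*Proof.* For $\lambda=0$ we have $Z(s)=\sum_{v\ne\emptyset}\mu(v)^{1+s}$. After each occurrence of $w$, the future has the same law $\mu_w$. Cutting $v$ at the ends of all occurrences of $w$ gives
$$Z(s)=Z_0(s)+\frac{Z_1(s)Z_2(s)}{1-R(s)}.$$
Each function on the right is a sum of probabilities raised to the power $1+s$. The sum $Z_0$ runs over nonempty words without $w$, and $Z_1$ over initial pieces. The sum $R$ runs over pieces between consecutive cuts, and $Z_2$ over final pieces. The last two use the measure $\mu_w$.

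The probability of avoiding $w$ for $j$ steps decays exponentially, and every word of length $j$ has probability at least $p_0^j$. Hence the four series converge absolutely in a half-plane $\sigma>-\varepsilon$. Also $R(0)=1$, $R'(0)<0$ and $Z_1(0)Z_2(0)>0$.

By Dirichlet's approximation theorem and a diagonal choice, there are $t_l\to\infty$ such that $x^{it_l}\to1$ for each of the countably many probabilities $x$ involved. The four functions, translated by $it_l$, then converge to themselves uniformly near zero. By Hurwitz's theorem, $1-R$ has zeros $it_l+o(1)$. For large $l$, the product $Z_1Z_2$ does not vanish at these zeros, so they are poles of $Z$. Now apply Lemma 5.2(ii). ∎

**Theorem 6.3.** *For a nonsingular hidden Markov measure $\mu$, the following are equivalent:*

*(a) $\mu$ is not Markov;*

*(b) the estimator has power accuracy for every weak metric and every $k$;*

*(c) the estimator has power accuracy for the standard metric and some $k$.*

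*Proof.* Proposition 3.3 and Theorem 6.1 show that (a) implies (b). Clearly (b) implies (c). A Markov measure has $\delta(a)=0$ for every letter $a$, so (c) implies (a) by Proposition 6.2. ∎

For example, take a symmetric chain on $\{-1,1\}$ with correlation $\varrho$, $0<|\varrho|<1$, and flip each symbol independently with probability $\epsilon\in(0,1/2)$. The output has correlations $(1-2\epsilon)^2\varrho^j$ at lags $j\ge1$, so it is not Markov. With the standard metric, the estimator has power accuracy for every such $\epsilon$ and loses it at $\epsilon=0$.

Nonsingularity cannot simply be omitted. If $d=2$ and $M_{ab}$ is singular, then $M_{ab}$ has rank one. Hence $\delta(ab)=0$ and Proposition 6.2 applies, whether or not $\mu$ is Markov. Together with Theorem 6.3, this decides the question for the standard metric and all hidden Markov measures with $d=2$.

One fixed hidden Markov source can also be used to obtain power accuracy for all regular sources.

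**Corollary 6.4.** *Fix a measure $\mu^*$ with steady memory and entropy $h^*$. Let $\mu$ be any regular measure. Pair each sample point, symbol by symbol, with an independent sequence of law $\mu^*$. Then the estimator with the standard metric, applied to the pairs, estimates $1/(h+h^*)$ with power accuracy.*

*Proof.* The measure $\mu\times\mu^*$ is regular and has entropy $h+h^*$. Lemma 4.1(i), and the analysis near $s=0$ in Theorem 6.1, use only (4) and compactness. Both hold for any regular measure with the metric $C\theta^{|y\wedge y'|}$ in place of $D$.

Away from zero, write
$$Z(s)=\sum_{j\ge1}\Big(\sum_{|v|=j}\mu(v)^{1+s}\Big)\Big(\sum_{|v|=j}\mu^*(v)^{1+s}\Big).$$
The first factor has modulus at most $p_0^{-j|\sigma|}$. For $|t|\ge\varepsilon$ and small $|\sigma|$, the second is $O((1+|t|)e^{-cj})$ by Proposition 4.3. So Lemma 5.2(i) applies in a sufficiently narrow strip. ∎

These positive results also apply to a single string of length $O(n\log^2n)$. Cut from it $n+1$ blocks of length $m$, separated by gaps of length $\lceil\log^2n\rceil$. By Lemma 4.1(i), applied to the functions $y\mapsto\mu_y(B)$, the joint law of the blocks is within $O(n\gamma^{\log^2n})$ of the product law in total variation. Since $0\le\eta_n^{(k,m)}\le km$, the error bounds are unchanged.

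## 7. Entropy Estimator for Markov Measures

A weak metric can cancel the poles of $Z$, as it does for the symmetric Bernoulli measure in [24]. We show that such cancellation is exceptional. If it persisted under small changes of the source, analytic continuation would carry it to a nearly deterministic source, where it is impossible.

Fix $\lambda$, and let $\mathcal P$ be the set of positive stochastic $q\times q$ matrices. For $P\in\mathcal P$ with stationary vector $\pi$, put $P_s=(P_{ab}^{1+s})$ and $\pi_s=(\pi_a^{1+s})$. For a nonempty past $y$, the value $\Phi_s(y)$ depends only on the last letter of $y$. So (12) becomes
$$Z(s)=\Phi_s(\emptyset)+\frac{G(s,P)}{\Delta(s,P)},$$
where the first term is entire and
$$\Delta(s,P)=\det(I-P_s),\qquad G(s,P)=\pi_s\,\mathrm{adj}(I-P_s)\,(\Phi_s(a))_{a\in A}.$$

**Lemma 7.1.** *There is a neighborhood $\mathcal U$ of $\mathcal P$, in the space of complex matrices with row sums one, such that $G$ and $\Delta$ extend holomorphically to $\mathbb C\times\mathcal U$.*

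*Proof.* It suffices to extend $\Phi_s(a)$ to a neighborhood of each $P^0\in\mathcal P$ that does not depend on $s$.

Fix $\tau\in[0,1)$. Up to one pattern, which has probability zero, the set $\{\psi>\tau\}$ equals $\{\mathbf z>\boldsymbol\zeta\}$ for some $\boldsymbol\zeta$ with $\zeta_1=0$. The latter set is the disjoint union of the cylinders $\zeta_1\dots\zeta_{j-1}1$ over those $j$ with $\zeta_j=0$. Therefore
$$\mu_a\{x':\alpha(x,x')>\tau\}=\sum_{j\ge1}f_j(x,P),\qquad f_1=P_{ax_1}.$$
Here $f_j$ depends on $x$ only through $x_1,\dots,x_j$. It is a homogeneous polynomial of degree $j$ in $P$ with nonnegative coefficients, possibly zero. Also $f_j(x,P^0)\le\kappa^j$, where $\kappa=1-\min P^0_{ab}$.

Let $P$ be complex, with $|P_{ab}/P^0_{ab}-1|\le\varepsilon$ for all $a,b$. Then
$$|f_j(x,P)-f_j(x,P^0)|\le\big((1+\varepsilon)^j-1\big)\kappa^j .$$
For small $\varepsilon$, all the sums $F_j=f_1+\dots+f_j$ lie in a fixed compact convex subset of the open right half-plane. With $F_0^s$ read as $0$, consider
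$$\int_0^1\sum_{j\ge1}\ \sum_{x_1,\dots,x_j}P_{ax_1}P_{x_1x_2}\cdots P_{x_{j-1}x_j}\big(F_j^s-F_{j-1}^s\big)\,d\tau .$$
For real stochastic $P$ this equals $\Phi_s(a)$. The $j$-th term is $O((1+\varepsilon)^{2j}\kappa^j)$, uniformly in $\tau$ and locally uniformly in $s$. Taking $(1+\varepsilon)^2\kappa<1$ gives the extension. ∎

For $0<b\le1/q$, let $P(b)$ be the matrix whose rows all equal $(p,b,\dots,b)$, where $p=1-(q-1)b$. Put $P^*=P(1/q)$.

**Lemma 7.2.** *For each integer $j\ge1$ there is a real-analytic function $s(b)$ on $(0,1/q]$ with*
$$s(1/q)=2\pi ij/\log q,\qquad\Delta(s(b),P(b))=0 .$$
*The function $G(s(b),P(b))$ does not vanish identically on any interval.*

*Proof.* For these Bernoulli measures,
$$\Delta=1-p^{1+s}-(q-1)b^{1+s},\qquad G=(1-\Delta)\Phi_s,$$
and $\Phi_s$ does not depend on the past. Every zero of $\Delta$ has $\sigma\le0$.

At a zero, $b^{1+s}$ is not a negative real number. Otherwise $p^{1+\sigma}=1+(q-1)b^{1+\sigma}$. This forces $1+\sigma<0$, and then $p^{1+\sigma}\le b^{1+\sigma}$, a contradiction.

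All zeros are simple. This is clear for $p=b$. For $p>b$, a multiple zero would satisfy $(q-1)b^{1+s}=\log p/\log(p/b)<0$.

Continue the zero $2\pi ij/\log q$ as $b$ decreases from $1/q$. Since $b^{1+s}$ avoids the negative axis, we have $|t\log(1/b)-2\pi j|<\pi$. If $1+\sigma<0$, then $b^{1+\sigma}\le1+p^{1+\sigma}\le2p^{1+\sigma}$. So, for $b<1/q$,
$$1+\sigma\ge-\log2/\log(p/b).$$
The zero therefore remains bounded. Being simple, it continues analytically to all of $(0,1/q]$.

Let $b\to0$. Then $p^{1+s}\to1$, and hence $b^{1+\sigma}\to0$. In the integral defining $\Phi_s$, the points $x$ that begin with the first letter have mass $p$, and their balls have measure in $[p,1]$. Their contribution tends to $1$. The other points have mass $(q-1)b$, and their balls have measure at least $b$. Their contribution has modulus at most $(q-1)b^{1+\sigma}\to0$.

Thus $G(s(b),P(b))\to1$. By Lemma 7.1 this function is real-analytic, and the assertion follows. ∎

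**Lemma 7.3.** *For every $P\in\mathcal P$, the function $\Delta(\cdot,P)$ has simple zeros $s_l=it_l+o(1)$, with $t_l\to+\infty$, such that $G$ does not vanish identically on $\{\Delta=0\}$ in any complex neighborhood of $(s_l,P)$.*

*Proof.* In this proof, exponentials and logarithms of matrices are taken entrywise. By Dirichlet's theorem, there are $t_l\to+\infty$ and integer matrices $J_l$ with
$$-t_l\log P=2\pi J_l+o(1).$$
Then $\Delta(s+it_l,P)\to\Delta(s,P)$ locally uniformly. The zero of $\Delta(\cdot,P)$ at $s=0$ is simple, since the Perron eigenvalue of $P_s$ is simple and has derivative $-h$. Hurwitz's theorem gives the simple zeros $s_l$. We prove the last assertion for large $l$.

*Step 1: a change of variables.* For a positive real matrix $T$, there is a unique $\beta>0$ such that $e^{-T/\beta}$ has spectral radius one. Normalizing by the Perron eigenvector gives a unique representation
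$$-T_{ab}=\beta\log Q_{ab}+u_a-u_b,\qquad Q\in\mathcal P,\quad\sum_au_a=0 .$$
By the implicit function theorem, $\beta,Q,u$ are real-analytic in $T$. They are homogeneous of degrees $1,0,1$. Hence they extend holomorphically to an open complex cone $\mathcal C$ containing the positive matrices, with $Q\in\mathcal U$ and with the same identity.

For $iW\in\mathcal C$, define
$$\Psi(W)=\big(i\beta(iW)-1,\ Q(iW)\big)\in\mathbb C\times\mathcal U .$$
If $\Psi(W)=(s,Q)$, then $e^W$ and $Q_s$ are conjugate by a diagonal matrix. Thus
$$\Delta(\Psi(W))=\det(I-e^W).$$
Homogeneity extends to complex scalars of small argument. Consequently,
$$\Psi\big((1+s)\log Q\big)=(s,Q) \tag{13}$$
when $Q$ lies in a compact subset of $\mathcal P$, $\sigma$ is bounded, and $t$ is large and positive.

Let $\mathcal S$ be the set of complex $W$ for which $1$ is an algebraically simple eigenvalue of $e^W$. It is a complex manifold, because adding $z$ to all entries of $W$ multiplies this eigenvalue by $e^z$. It is invariant under translation by $2\pi i$ times an integer matrix. For large $l$, it contains
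$$W_l=(1+s_l)\log P=\log P-2\pi iJ_l+o(1).$$

*Step 2: paths in $\mathcal S$.* The points $\log P$ and $\log P^*$ are joined in $\mathcal S$ through logarithms of positive stochastic matrices.

The point $\log P^*$ is also joined in $\mathcal S$ to the matrix obtained by adding $2\pi i$ to any one of its entries. To see this, replace that entry of $P^*$ by $\zeta$, and another entry of the same row by $2/q-\zeta$. Let $\zeta$ start at $1/q$ and make one positive loop around zero within the region $\mathrm{Re}\,\zeta\le1/q$, $|\zeta-1/q|<1$. The second entry does not wind around zero. The matrix has row sums one and rank at most two. Its trace shows that all its other eigenvalues belong to $\{0,\pm(\zeta-1/q)\}$, so the eigenvalue $1$ stays simple.

Put $j=\lfloor t_l\rfloor$. Join $J_l$ to the matrix with all entries $j$ by unit lattice steps, monotonically in each entry. Every intermediate matrix $J$ has entries between $ct_l$ and $Ct_l$.

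Start with a short path in $\mathcal S$ from $W_l$ to $\log P-2\pi iJ_l$. Continue with translates of the finitely many paths just described. We obtain a path in $\mathcal S$ from $W_l$ to
$$W^*=(1+2\pi ij/\log q)\log P^* .$$
Along this path $iW=2\pi J+O(1)$. Thus $iW/t_l$ is within $o(1)$ of a fixed compact set of positive matrices. For large $l$, the whole path lies in $\{iW\in\mathcal C\}$.

*Step 3: continuation.* Suppose that $G$ vanishes on $\{\Delta=0\}$ near $(s_l,P)$. Then $G\circ\Psi$ vanishes on $\mathcal S$ near $W_l$. By the identity theorem along the path, it vanishes on $\mathcal S$ near $W^*$. By (13), $G(s(b),P(b))=0$ for all $b$ near $1/q$. This contradicts Lemma 7.2. ∎

**Theorem 7.4.** *For every $\lambda$ there is a set $\mathcal E\subset\mathcal P$ of Lebesgue measure zero such that, for every Markov measure with transition matrix $P\notin\mathcal E$, every $k$ and every $c>0$,*
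$$\limsup_{n\to\infty}\ n^c\,\big|\mathsf E\eta_n^{(k,m)}-1/h\big|=\infty .$$

*Proof.* The pairs $(s,P)$ for which $P\in\mathcal P$ and $s$ is a simple zero of $\Delta(\cdot,P)$ are covered by countably many analytic graphs $s=s(P)$ over balls in $\mathcal P$. On each graph, the real-analytic function $G(s(P),P)$ either vanishes identically or vanishes only on a null set. Let $\mathcal E$ be the union of these null sets.

Let $P\notin\mathcal E$, and take the zeros $s_l$ of Lemma 7.3. If $G(s_l,P)=0$, then $G$ vanishes on a whole graph through $(s_l,P)$. By Lemma 7.1, it then vanishes on $\{\Delta=0\}$ in a complex neighborhood of this point. Lemma 7.3 excludes this.

So the $s_l$ are poles of $Z$, and their real parts tend to zero. By Lemma 5.2(ii), $e_n-1/h$ is not $O(n^{-c})$ for any $c>0$. Lemma 5.1 transfers this conclusion to the truncated estimator. ∎

One null set serves for any countable family of weak metrics. The theorem does not cover a function $\lambda$ chosen from an uncountable family with knowledge of $P$, or chosen from the data.

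## 8. Conclusion

Among nonsingular hidden Markov measures, the nearest-neighbor estimator with the standard metric has power accuracy exactly for the non-Markov ones, and for these every weak metric works. For almost every Markov measure, a weak metric fixed in advance does not help. Pairing the sample with one fixed hidden Markov source restores power accuracy for all Hölder Gibbs measures on the full shift.

The best exponent $c$ remains unknown, as does the classification of singular models with three or more hidden states. For the Gibbs measures used here, a general reference is [2].

## References

1. R. Atar and O. Zeitouni, Lyapunov exponents for finite state nonlinear filtering, *SIAM J. Control Optim.* **35** (1997), 36–55.
2. R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*, Lecture Notes in Math. 470, Springer, 1975.
3. D. Blackwell, The entropy of functions of finite-state Markov chains, *Trans. First Prague Conf. on Information Theory* (1957), 13–20.
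4. E. Cesaratto and B. Vallée, Gaussian distribution of trie depth for strongly tame sources, *Combin. Probab. Comput.* **24** (2015), 54–103.
5. J.-R. Chazottes and C. Maldonado, Concentration bounds for entropy estimation of one-dimensional Gibbs measures, *Nonlinearity* **24** (2011); arXiv:1102.1816.
6. B. Delarue, D. Monclair and A. Sanders, Locally homogeneous Axiom A flows I: projective Anosov subgroups and exponential mixing, preprint, 2024.
7. D. Dolgopyat, On decay of correlations in Anosov flows, *Ann. of Math.* **147** (1998), 357–390.
8. B. Efron and C. Stein, The jackknife estimate of variance, *Ann. Statist.* **9** (1981), 586–596.
9. P. Flajolet, M. Roux and B. Vallée, Digital trees and memoryless sources: from arithmetics to analysis, *Proc. AofA'10*, DMTCS Proc., 2010.
10. P. Grassberger, Estimating the information content of symbol sequences and efficient codes, *IEEE Trans. Inform. Theory* **35** (1989), 669–675.
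11. A. Heller, On stochastic processes derived from Markov chains, *Ann. Math. Statist.* **36** (1965), 1286–1291.
12. C. T. Ionescu Tulcea and G. Marinescu, Théorie ergodique pour des classes d'opérations non complètement continues, *Ann. of Math.* **52** (1950), 140–147.
13. T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.
14. J. Li, Fourier decay, renewal theorem and spectral gaps for random walks on split semisimple Lie groups, *Ann. Sci. Éc. Norm. Supér.* **55** (2022); arXiv:1811.06484.
15. F. Naud, Expanding maps on Cantor sets and analytic continuation of zeta functions, *Ann. Sci. Éc. Norm. Supér.* **38** (2005), 116–153.
16. M. Roux and B. Vallée, Information theory: sources, Dirichlet series, and realistic analyses of data structures, *EPTCS* **63** (2011), 199–214.
17. E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed., Springer, 1981.
18. L. Stoyanov, Spectra of Ruelle transfer operators for Axiom A flows, *Nonlinearity* **24** (2011), 1089–1120; arXiv:0810.1126.
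19. W. Szpankowski, *Average Case Analysis of Algorithms on Sequences*, Wiley, 2001 (background on the Mellin methods of Section 5).
20. E. A. Timofeev, Statistical estimation of measure invariants, *St. Petersburg Math. J.* **17** (2006), 527–551.
21. E. A. Timofeev, Bias of the nonparametric entropy estimator for Markov measures, *Zap. Nauchn. Sem. POMI* **384** (2010), 267–290.
22. E. A. Timofeev, Selection of a metric for the nearest neighbor entropy estimators, *J. Math. Sci.* **203** (2014), 892–906.
23. E. A. Timofeev, Existence of an unbiased consistent entropy estimator for the special Bernoulli measure, *Model. Anal. Inform. Sist.* **26** (2019).
24. E. Timofeev and A. Kaltchenko, Nearest-neighbor entropy estimators with weak metrics, arXiv:1205.5856 (2012).
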